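# On Graph Reconstruction via Noiseless Learning: Polynomial-Time Rates and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In graph reconstruction, one learns from a single training graph to predict whether two nodes are linked, given their features. Empirical risk minimization needs no noise condition to converge fast in this problem, but its solution is in general hard to compute. We show that noise conditions can be dropped for polynomial-time algorithms too. Our first contribution turns *any* efficient learner for noiseless data into an efficient learner that approaches the Bayes risk under *arbitrary* edge noise and node distribution. For i.i.d. data, such a reduction would contradict standard cryptographic assumptions. The rate is governed by a spectral quantity attached to the target rule alone. If the Bayes graph has VC dimension $k$, a noisy graph on $n$ nodes is worth about $n^{1/(k+1)}$ clean examples. Our second contribution extends the reduction to sampled pairs and to sparse scale-free graphs, in nearly linear time for fixed accuracy. Finally, assuming that noisy parities are hard to learn, we prove that our exponent is optimal on the spectral scale, and that a hereditary family of graphs admits such a reduction if and only if its VC dimension is bounded.

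## 1 Introduction

Label noise makes classification harder in two ways. Statistically, it slows learning from $1/n$ to $1/\sqrt n$ unless a margin condition holds (Massart and Nédélec, 2006). Computationally, it can turn an easy problem into an intractable one. Gaussian elimination learns parities and linear programming learns halfspaces. Yet under cryptographic assumptions, neither class can be learned up to the Bayes risk from noisy labels in polynomial time, even when it contains the Bayes rule (Blum et al., 1993; Diakonikolas et al., 2022).

This paper concerns *graph reconstruction* (Biau and Bleakley, 2006), where the labeled examples are the pairs of nodes of a random graph. Papa, Bellet and Clémençon (2016) showed that the statistical obstacle disappears in this setting: over any VC class, Empirical Risk Minimization (ERM) converges at rate $\log n/n$, whatever the noise. They also raised the question of computational cost, and reduced the number of terms in the empirical risk by sampling pairs. Minimizing the noisy 0-1 risk remains hard, however, and a convex surrogate need not recover the Bayes rule. We ask whether graph data remove the computational obstacle as well. Our contributions are the following.

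**A general reduction to the noiseless case.** We give one polynomial-time procedure that makes every noiseless learner tolerate arbitrary noise. The learner is a black box, and nothing is assumed about the noise level or the node distribution. For instance, a rank-$k$ Mahalanobis rule in $\mathbb R^q$ is learned with excess risk $\widetilde O(q^2n^{-1/(k+1)})$.

**Large and scale-free graphs.** The procedure extends to Horvitz–Thompson sampling of pairs and to sparse graphs with power-law degrees. These are the two settings that Papa et al. proposed for future work.

**Computational limits.** Under the Learning Parity with Noise assumption, we match our exponent for every polynomial decay of the spectral profile. We also characterize the hereditary graph families on which noise can be removed.

Section 2 sets up the problem and reviews earlier results. Section 3 presents the reduction, Section 4 scales it up, and Section 5 gives the lower bounds. Section 6 concludes. The remaining proofs are in the Supplementary Material.

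## 2 Background and Preliminaries

### 2.1 Probabilistic and Computational Setup

The node features $X_1,\dots,X_n$, $n\ge2$, are i.i.d. with law $\mu$ on $\mathcal X$. Given the features, the edge indicators $e_{ij}=e_{ji}$, $i<j$, are independent Bernoulli variables with parameters $\eta(X_i,X_j)$, where $\eta$ is any symmetric measurable function.

A *rule* is a symmetric measurable map $g:\mathcal X^2\to\{0,1\}$. Its risk $\mathcal R(g)=\mathbb P\{g(X_1,X_2)\ne e_{12}\}$ is minimized by $g^*=\mathbb I\{\eta>1/2\}$, and its excess risk is
$$\Lambda(g)=\mathcal R(g)-\mathcal R(g^*)=\int|2\eta-1|\,\mathbb I\{g\ne g^*\}\,d\mu^{\otimes2}.$$
We write $G=2g-1$ and $H=2h-1$ for signed rules, and also for their $n\times n$ matrices on the sample. The constant $C$ may change from line to line, and $\widetilde O$ hides powers of $\log n$.

**Noiseless learners.** Let $\omega:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $\omega(u)\ge u$. An algorithm $\mathcal A$ that maps sequences of labeled pairs to rules is a *noiseless learner for $\mathcal G$ with modulus $\omega$* if the following holds. For every $g\in\mathcal G$, every finitely supported law $P$ on $\mathcal X^2$ and every $m\ge1$, given $m$ i.i.d. pairs from $P$ labeled by $g$, it returns with probability at least $1/2$ a rule $h$ such that
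$$P\{h\ne g\}\le\omega(1/m).$$
It is *efficient* if it runs in polynomial time and returns rules that can be evaluated in polynomial time.

This is ordinary PAC learning. A sample complexity $s\varepsilon^{-c}$, with $c\ge1$, gives $\omega(u)=u+(su)^{1/c}$. Returning a consistent rule from a class of VC dimension $V$ gives $\omega(u)=CVu\log(e+1/u)$ (Blumer et al., 1989). By concavity, $t\,\omega(u/t)$ is nondecreasing in $t$, so $\omega(tu)\le t\,\omega(u)$ for $t\ge1$.

**Spectral profile.** For a finite-rank kernel $Q$, the nuclear norm $\|Q\|_*$ is the infimum of $\sum_r\|u_r\|_{L^2(\mu)}\|v_r\|_{L^2(\mu)}$ over finite representations $Q=\sum_r u_r\otimes v_r$. The *spectral profile* of a rule $g$ is
$$\kappa_g(\lambda)=\inf_Q\big\{\|G-Q\|_{L^1(\mu^{\otimes2})}+\lambda\|Q\|_*\big\},\qquad 0<\lambda\le1.$$
It involves neither $\eta$ nor $\mathcal G$. Since $\|Q\|_{L^1}\le\|Q\|_*$, we have $\kappa_g(\lambda)\ge\lambda$. Since finite-rank kernels are dense in $L^1$, $\kappa_g(\lambda)\to0$ as $\lambda\to0$.

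### 2.2 Related Results

For a class of VC dimension $V$, Papa et al. (2016) prove that the excess risk of ERM is at most $2\inf_{\mathcal G}\Lambda+CV\log(n/\delta)/n$ with probability $1-\delta$. Later work treats other observation graphs (Wang et al., 2018) and characterizes learnability (Coregliano and Malliaris, 2024). These results are statistical. Baldin and Berthet (2018) study computation, but within a logistic model for $\eta$.

For i.i.d. data, the general reductions to noiseless learning are restricted. That of Kearns (1998) needs a statistical query algorithm and a constant noise rate. When the noise rate varies, efficient distribution-free learners for halfspaces only guarantee an error close to the *largest* noise rate, which can be far above the Bayes risk (Diakonikolas et al., 2019). The closest result to ours is due to Chen et al. (2020). Under Massart noise, they convert a given accurate classifier into an equally accurate halfspace. Our reduction is given no such classifier and applies to every class.

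Spectral and nuclear-norm methods predict matrix entries efficiently (Srebro and Shraibman, 2005; Hazan et al., 2012; Chatterjee, 2015). They return no rule for unseen nodes. Moreover, an arbitrary $\eta$ cannot be estimated entrywise at any uniform rate.

Two earlier ideas enter our algorithm. Minimizing an $\ell_1$ norm subject to a bound on the residual comes from the Dantzig selector (Candès and Tao, 2007). Correcting a model whenever it fails a test comes from weak regularity and multiaccuracy (Frieze and Kannan, 1999; Trevisan et al., 2009). In particular, Lemma 4 is close to the argument of Casacuberta et al. (2025) that calibrated multiaccurate predictors are agnostic learners. We use it to produce *noiseless training data*.

## 3 Noiseless Learning Is Enough!

Throughout, $C_0$ is a sufficiently large universal constant.

**Theorem 1** (NOISE REMOVAL) *Let $\mathcal A$ be a noiseless learner for $\mathcal G$ with modulus $\omega$, and let $C_0\sqrt{\log n/n}\le\lambda\le1$. For every $(\mu,\eta)$, the procedure below returns a rule $\widehat g$ such that*
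$$\mathbb E\Lambda(\widehat g)\le C\inf_{g\in\mathcal G}\omega\big(\Lambda(g)+\kappa_g(\lambda)\big),\tag{1}$$
*where $C$ is universal. It uses $\mathrm{poly}(n)$ arithmetic operations, calls to $\mathcal A$, and evaluations of rules returned by $\mathcal A$.*

When $g^*\in\mathcal G$, this is, up to a constant, the guarantee of $\mathcal A$ on $1/\kappa_{g^*}(\lambda)$ clean examples. The procedure need not know $\omega$ or $\kappa_g$. Its output is one of the outputs of $\mathcal A$, so it is proper whenever $\mathcal A$ is.

To obtain bounds that hold for all $\mu$, say that $g$ has *dimension $k\ge1$, with constant $K$*, if for all $m\ge1$ and $y_1,\dots,y_m$, the vector $(g(x,y_1),\dots,g(x,y_m))$ takes at most $Km^k$ values as $x$ varies. It suffices that this holds with all points restricted to a set of full measure. By Sauer's lemma, it holds when the neighborhoods in the graph of $g$ have VC dimension at most $k$.

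Dimension is a property of one graph, and can be far smaller than the VC dimension of $\mathcal G$. A ball graph in a latent space $\mathbb R^k$ has dimension $k$, however complicated the map from features to latent positions.

**Lemma 2** (DIMENSION CONTROLS THE PROFILE) *Let $\psi_1(\lambda)=\lambda\log(e/\lambda)$, and $\psi_k(\lambda)=\lambda^{2/(k+1)}$ for $k>1$. If $g$ has dimension $k$ with constant $K$, then $\kappa_g(\lambda)\le C_{k,K}\,\psi_k(\lambda)$.*

**Corollary 3** (POLYNOMIAL-TIME RATES) *Suppose that $\mathcal G$ has an efficient noiseless learner with $\omega(u)=su$, and that $g^*\in\mathcal G$ has dimension $k$. Then a polynomial-time algorithm achieves $\mathbb E\Lambda(\widehat g)=\widetilde O(s\,n^{-1/(k+1)})$ under arbitrary noise.*

**Remark 1** (ON METRIC LEARNING) Papa et al. experiment with the rules $\mathbb I\{(x-x')^TM(x-x')\le1\}$ on $\mathbb R^q$. For rational data, linear programming finds a consistent symmetric matrix, possibly indefinite. This gives $\omega(u)=Cq^2u\log(e+1/u)$. If the Bayes rule has this form with $M\succeq0$ of rank $k$, it has dimension $k$, because $m$ balls in $\mathbb R^k$ create $O(m^k)$ membership patterns. Theorem 1 then gives excess risk $\widetilde O(q^2n^{-1/(k+1)})$. The degree of the polynomial running time does not depend on $k$.

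**Remark 2** (ON THE ROLE OF THE GRAPH) Let half of the nodes be identical anchors, and let the others have uniform features $x\in\mathbb F_2^d$. Link an anchor to $x$ according to a secret parity of $x$, flipped with probability $1/4$. Learning from disjoint pairs of nodes is then the noisy parity problem. From the whole graph, Corollary 3 gives excess risk $\widetilde O(d/\sqrt n)$. Splitting the graph into independent pairs can therefore destroy tractability.

We now describe the procedure. For later use we allow positive node weights $p_i$ summing to one. For $n\times n$ matrices, set
$$\langle U,V\rangle=\sum_{i,j}p_ip_jU_{ij}V_{ij},\qquad \|U\|_{\rm op}=\sup_{\|u\|_{L^2(p)}=\|v\|_{L^2(p)}=1}\langle U,u\otimes v\rangle.$$
Thus $\|U\|_{\rm op}$ is the spectral norm of $(\sqrt{p_ip_j}\,U_{ij})$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_*$ use the same weights. Let $\mathcal B$ be the set of matrices with zero diagonal and entries in $[-1,1]$.

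The input is a matrix $Y$. The analysis assumes that an unknown $F\in\mathcal B$ satisfies
$$\|Y-F\|_{\rm op}\le\lambda.\tag{2}$$
For Theorem 1, we take $p_i=1/n$, $Y_{ij}=2e_{ij}-1$ and $F_{ij}=2\eta(X_i,X_j)-1$, with zero diagonals. The sample analogues of the excess risk and the profile are
$$\Delta(g)=\|F\|_1-\langle F,G\rangle,\qquad\widehat\kappa_g=\inf_Q\Big\{\sum_{i\ne j}p_ip_j|G_{ij}-Q_{ij}|+\lambda\|Q\|_*\Big\}.$$

Although $F$ cannot be recovered, a matrix that is spectrally close to $Y$ and has little more mass than $F$ must put almost all of its mass on correct signs.

**Lemma 4** (CLEAN LABELS) *Assume (2). Let $W\in\mathcal B$ satisfy $\|W-Y\|_{\rm op}\le7\lambda$ and $\|W\|_1\le\|F\|_1+4\lambda$. For any rule $g$, put $a_g=\Delta(g)+8\widehat\kappa_g+4\lambda$. Then*
$$\langle W,G\rangle\ge\|F\|_1+4\lambda-a_g,\qquad\sum_{i,j}p_ip_j|W_{ij}|\,\mathbb I\{W_{ij}G_{ij}<0\}\le a_g/2.$$

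*Proof.* For every $Q$, splitting $G=(G-Q)+Q$ gives
$$\langle F-W,G\rangle\le2\sum_{i\ne j}p_ip_j|G_{ij}-Q_{ij}|+8\lambda\|Q\|_*.$$
Hence $\langle F-W,G\rangle\le8\widehat\kappa_g$, which is the first claim. The sum in the second claim equals $(\|W\|_1-\langle W,G\rangle)/2$. ∎

Sampling pairs according to $|W|$ therefore supplies $\mathcal A$ with nearly clean data. This does not suffice, because the returned rule may err exactly where $|W|$ is small and $|F|$ is large. But such a rule distinguishes $W$ from $F$, and can be used to improve $W$.

**The procedure.** For each level $\ell\in\{\lambda,2\lambda,\dots,\lceil1/\lambda\rceil\lambda\}$, start from $W=0$ and perform $\lceil\lambda^{-2}\rceil+1$ steps. In each step, choose $Z$ by the first case that applies.

- **(a)** If $\|W-Y\|_{\rm op}>2\lambda$, take $Z=u\otimes v$, for unit vectors attaining this norm.
- **(b)** If $\|W\|_1>\ell+\lambda$, take $Z=\operatorname{sign}(W)$.
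- **(c)** Otherwise, for each power of two $1\le m\le1/\lambda$, run $\mathcal A$ independently $\lceil30\log n\rceil$ times. Each run receives $m$ pairs $(X_i,X_j)$, drawn independently with probabilities proportional to $p_ip_j(|W_{ij}|+\lambda)$ and labeled by $\mathbb I\{W_{ij}>0\}$. Record an output $h$ that maximizes $\langle W,H\rangle$, and take $Z=H$.

Then replace $W$ by the entrywise projection of $W-\lambda Z$ onto $\mathcal B$. At the end, return a recorded rule that maximizes $\langle Y,H\rangle$. In the setting of Theorem 1, this last operation is ERM over a list of $O(\lambda^{-3})$ rules.

**Lemma 5** (A GOOD RULE IS RECORDED) *Fix data satisfying (2), with $n^{-1/2}\le\lambda\le1$, and fix $g\in\mathcal G$. With probability at least $1-1/n$, some recorded rule satisfies $\Delta(h)\le17\,\omega(a_g)$.*

Theorem 1 follows by passing from $\Delta$ to $\Lambda$. This step uses the property behind the fast rates of Papa et al.: once the edge noise is averaged out, the excess loss is nonnegative. A rule built from $m$ pairs then generalizes at a cost of order $m\log n/n$, rather than its square root.

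## 4 Scaling-up the Reduction

Lemma 5 uses the data only through (2), so the adjacency matrix can be replaced by a spectral approximation. Consider first Poisson sampling. Given the features, each pair is observed with a known probability $\pi_{ij}\ge\pi$, independently of the other pairs and of the edges. Set $Y_{ij}=(2e_{ij}-1)/\pi_{ij}$ for observed pairs, and $Y_{ij}=0$ otherwise.

**Theorem 6** (SAMPLED PAIRS) *With this Horvitz–Thompson input and uniform node weights, (1) holds whenever $C_0\sqrt{\log n/(n\pi)}\le\lambda\le1$.*

Next, let the edge density $\rho=\mathbb P\{e_{12}=1\}\le1/2$ be small. As in the real-network experiment of Papa et al., we use a balanced risk:
$$\mathbb P\{g(X_1,X_2)=0\mid e_{12}=1\}+\mathbb P\{g(X_1,X_2)=1\mid e_{12}=0\}.$$
Its minimizer is $g^\circ=\mathbb I\{\eta>\rho\}$, and we denote its excess by $\Lambda^\circ$. Put $\theta(x)=1+\rho^{-1}\mathbb E\eta(x,X_1)$, and assume that for some $L\ge1$ and $\gamma>0$,
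$$\eta(x,y)\le L\rho\,\theta(x)\theta(y),\qquad\mathbb E\theta(X_1)^{1+\gamma}\le L.\tag{3}$$
This covers Chung–Lu graphs with any power-law degree exponent above 2, modulated by any affinity function bounded above and away from zero. Taking $\rho$ and $L$ as known, we run the procedure with
$$\widehat\theta_i=1+\frac{\deg(i)}{n\rho},\qquad p_i\propto\widehat\theta_i,\qquad Y_{ij}=\frac{e_{ij}-\rho}{4L\rho\,\widehat\theta_i\widehat\theta_j}\,\mathbb I\{i\ne j\}.$$

**Theorem 7** (SCALE-FREE GRAPHS) *Assume (3), and suppose that $g^\circ\in\mathcal G$ has dimension $k$ with constant $K$. If $C_0\sqrt{\log n/(n\rho)}\le\lambda\le1$, then with probability at least $0.9$,*
$$\Lambda^\circ(\widehat g)\le C\Big(\omega\big(\psi_k(\lambda)\big)+(\log n/n)^{\gamma/(2+2\gamma)}\Big),$$
*where $C$ depends only on $k,K,L,\gamma$.*

In the first term, the average degree $n\rho$ takes over the role of $n$. The power-law exponent affects only the constant and the second term.

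**Proposition 8** (COST) *Let $N$ be the number of observed pairs in Theorems 1 and 6, or the number of edges in Theorem 7. A randomized implementation keeps the guarantees of these theorems. It uses $\widetilde O(n\lambda^{-7}+N\lambda^{-3})$ arithmetic operations and rule evaluations, and $\widetilde O(\lambda^{-3})$ calls to $\mathcal A$ on at most $1/\lambda$ pairs each.*

## 5 Computational Lower Bounds

We use the standard *Learning Parity with Noise* (LPN) assumption (Blum et al., 1993). Let $z\in\mathbb F_2^d$ be a uniform secret. An LPN sample is a pair $(a,b)$, where $a$ is uniform in $\mathbb F_2^d$ and $b$ is the bit $z\cdot a$, flipped with probability $1/4$. The assumption is that no polynomial-time algorithm distinguishes polynomially many such samples from uniform ones with constant advantage.

A family of graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. The VC dimension of a graph is that of its system of neighborhoods.

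**Theorem 9** (LIMITS OF POLYNOMIAL TIME) *Assume LPN. There are classes $\mathcal G_d$ of at most $2^{d+2}$ rules, with an efficient noiseless learner of modulus $(d+3)u$, for which the following holds. In each case below, and for all $A,\varepsilon>0$, no polynomial-time algorithm returning efficiently evaluable rules achieves*
$$\mathbb E\Lambda(\widehat g)\le A\,d^A\,n^{-\beta-\varepsilon}$$
*for all $d,n$ and all distributions such that $g^*\in\mathcal G_d$ has the stated property.*

1. *$\kappa_{g^*}(\lambda)\le4\lambda^\sigma$ for all $\lambda\le1$, where $\sigma\in(0,1]$ is fixed. Here $\beta=\sigma/2$.*
2. *$g^*$ has a fixed integer dimension $k$, with constant $k+2$. Here $\beta=1/\max(k,2)$.*
3. *$\mu$ has finite support, on which the graph of $g^*$ belongs to a fixed hereditary family of unbounded VC dimension. Here $\beta=0$.*

In case 1, Theorem 1 gives $\widetilde O(d\,n^{-\sigma/2})$, so its exponent is optimal for every $\sigma$. In case 2, the exponent of Corollary 3 is optimal for $k=1$. For $k\ge2$, the best exponent lies between $1/(k+1)$ and $1/k$. In all three cases ERM attains $O(d\log n/n)$, so the fast rate of Papa et al. cannot in general be reached in polynomial time.

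Say that a hereditary family $\mathcal H$ *admits noise removal* if every efficient noiseless learner with modulus $su$ can be converted into a polynomial-time algorithm with the following guarantee. It reaches expected excess risk $\varepsilon$ from $\mathrm{poly}(s/\varepsilon)$ nodes whenever $g^*\in\mathcal G$ and, on a set of full measure, all finite induced subgraphs of $g^*$ belong to $\mathcal H$.

**Corollary 10** (DICHOTOMY) *Under LPN, a hereditary family admits noise removal if and only if its VC dimension is bounded.*

*Proof.* Sufficiency follows from Sauer's lemma and Corollary 3, and does not use LPN. Necessity is case 3 of Theorem 9. ∎

**Remark 3** (ON FEATURE LENGTH) Running times are measured in the input length, and most of our hard instances have features of length polynomial in $n$. Theorem 9 compares the number of nodes with the noiseless sample complexity. This is the comparison made in (1), which does not depend on feature length.

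## 6 Conclusion

On graphs of bounded dimension, whatever can be learned efficiently without noise can be learned efficiently under arbitrary noise. Under LPN, this fails on every hereditary family of unbounded VC dimension, and the exponent given by the spectral profile cannot be improved. We have not closed the gap between $1/(k+1)$ and $1/k$ for $k\ge2$. Our implementation also has a high polynomial cost in $1/\lambda$, and making it practical remains open.

# Supplementary Material: Technical Proofs

## A.1 Proof of Lemma 2

We use Haussler's packing lemma in its shatter-function form (Haussler, 1995; see Mustafa, 2016). If a finite set system has at most $Km^k$ traces on any $m$ points, then every subfamily that is $\delta$-separated in normalized counting measure has at most $C_{k,K}\delta^{-k}$ members. Applying this to a large i.i.d. sample extends it to any probability measure. The chaining below is the one familiar from discrepancy theory (Matoušek, 1999).

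For $j\ge0$, choose a maximal $2^{-j}$-separated family among the functions $g(x,\cdot)$ in $L^1(\mu)$. Obtain $Q_j$ from $G$ by replacing each row with the signed version of its first closest representative. Then
$$\operatorname{rank}Q_j\le C2^{jk},\qquad\|G-Q_j\|_{L^1}\le2^{1-j},\qquad\|G-Q_j\|_{L^2}\le2^{1-j/2}.$$
Apply $\|Q\|_*\le\sqrt{\operatorname{rank}Q}\,\|Q\|_{L^2}$ to $Q_0$ and to each difference $Q_j-Q_{j-1}$. For every $J\ge0$, this gives
$$\kappa_g(\lambda)\le2^{1-J}+C\lambda\sum_{j=0}^J2^{j(k-1)/2}.$$
Take the least $J$ such that $2^{-J}\le\lambda^{2/(k+1)}$. ∎

## A.2 Proof of Lemma 5

We use only the following properties, so the proof also covers approximate implementations.

- **(P1)** In case (a), $\langle W-Y,Z\rangle\ge2\lambda$.
- **(P2)** In case (b), $\|W\|_1\ge\ell+\lambda$.
- **(P3)** In case (c), $\|W-Y\|_{\rm op}\le7\lambda$ and $\|W\|_1\le\ell+3\lambda$. The recorded rule maximizes $\langle W,H\rangle$ among that step's outputs up to $2\lambda$.

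Consider a level with $\|F\|_1\le\ell\le\|F\|_1+\lambda$, and write $a=a_g$.

*Step 1: the recorded rules fit $W$.* Condition on the past at a step of type (c). Lemma 4 applies by (P3). The sampling law $P$ has normalizing constant $w=\|W\|_1+\lambda\le2$. A sampled label differs from that of $g$ with probability at most $(a/2+\lambda)/w\le a/w$.

If $w<4a$, every rule satisfies $\langle W,G-H\rangle\le2w\le8\omega(a)$.

Otherwise, choose a power of two $m\ge1$ in $(w/(8a),w/(4a)]$. The procedure tries this value, because $a\ge4\lambda$. With probability at least $3/4$, all $m$ labels agree with $g$. By coupling with a noiseless run, each run returns with probability at least $1/4$ a rule satisfying $P\{h\ne g\}\le\omega(8a/w)$. For such a rule,
$$\langle W,G-H\rangle\le2w\,\omega(8a/w)\le4\omega(4a)\le16\omega(a).$$

All repetitions fail with probability at most $n^{-8}$, and the level has at most $3n$ steps. So with probability at least $1-1/n$, every step of type (c) at this level records a rule with
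$$\langle W,H\rangle\ge\langle W,G\rangle-16\omega(a)-2\lambda\ge\|F\|_1-17\omega(a)+2\lambda.\tag{4}$$
The last inequality uses Lemma 4 and $a\le\omega(a)$.

*Step 2: one of them fits $F$.* We always have $\|Z\|_2\le1$, and projection onto $\mathcal B$ does not increase the distance to $F$. Hence any step with $\langle W-F,Z\rangle\ge\lambda$ decreases $\|W-F\|_2^2$ by at least $\lambda^2$. Initially $\|W-F\|_2^2\le1$, so some step has $\langle W-F,Z\rangle<\lambda$.

By (P1) and (2), this step is not of type (a). It is not of type (b) either, since there $\langle W-F,Z\rangle\ge\|W\|_1-\|F\|_1\ge\lambda$. It is therefore of type (c), and (4) gives
$$\langle F,H\rangle>\langle W,H\rangle-\lambda\ge\|F\|_1-17\omega(a).\qquad∎$$

## A.3 Two Concentration Lemmas

Under the hypotheses of the theorems, $\lambda\ge n^{-1/2}$. Taking $C_0$ large also forces $n$ to exceed any given universal constant.

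Draw in advance an independent random seed for each of the polynomially many potential calls to $\mathcal A$. A *description* consists of the index of a seed and a sequence of at most $1/\lambda$ labeled index pairs. There are at most $\exp(C\log n/\lambda)$ descriptions. Given the features and seeds, each one determines a rule. The resulting family $\mathcal C$ contains all recorded rules and does not depend on the edges. This is the sample compression device of Littlestone and Warmuth (1986).

We use the matrix Bernstein inequality (Tropp, 2012). Let $M_b$ be independent centered $n\times n$ matrices of spectral norm at most $R$. If $\sum_b\mathbb EM_bM_b^T$ and $\sum_b\mathbb EM_b^TM_b$ have norm at most $v$, then
$$\mathbb P\Big\{\Big\|\sum_bM_b\Big\|\ge t\Big\}\le2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

**Lemma 11** (EDGE NOISE) *Condition on the features and seeds. Let $\rho>0$, $\theta_i\ge1$ and $\tau=\sqrt{\log n/(n\rho)}\le1$. Let $\xi$ be symmetric with zero diagonal and independent centered entries above the diagonal, with $|\xi_{ij}|\le2/\rho$ and $\operatorname{Var}\xi_{ij}\le\theta_i\theta_j/\rho$. With probability at least $1-2/n$,*
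$$\big\|\big(\xi_{ij}/\sqrt{\theta_i\theta_j}\big)\big\|\le Cn\tau,\qquad\max_{h\in\mathcal C}\Big|\sum_{i,j}\xi_{ij}H_{ij}\Big|\le Cn\tau\sum_i\theta_i.$$

*Proof.* The first bound is matrix Bernstein with $R=2/\rho$ and $v=n/\rho$. For the second, apply the scalar Bernstein inequality and a union bound, using $\log|\mathcal C|\le Cn\log n$. The resulting deviation is at most
$$C\Big(\sqrt{n\log n/\rho}\,\sum_i\theta_i+n\log n/\rho\Big)=C\Big(n\tau\sum_i\theta_i+n^2\tau^2\Big).$$
The second term is at most the first. ∎

**Lemma 12** (GENERALIZATION) *Fix a rule $g_0$ and a symmetric measurable $\phi:\mathcal X^2\to[0,T]$. Put $\phi_h=\phi\,\mathbb I\{h\ne g_0\}$. With probability at least $1-1/n$, every $h\in\mathcal C$ satisfies*
$$\int\phi_h\,d\mu^{\otimes2}\le\frac C{n^2}\sum_{i\ne j}\phi_h(X_i,X_j)+\frac{CT\log n}{\lambda n}.$$

*Proof.* By scaling, take $T=1$. Fix a description, and condition on the seeds and on the at most $2\sqrt n$ features it uses. Then $h$ is fixed, and the remaining $n'\ge n/2$ features are i.i.d.

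Let $U$ be the $U$-statistic with kernel $\phi_h$ on these features, and let $I$ be its mean. By Hoeffding's representation, $U$ is an average of means of $t=\lfloor n'/2\rfloor$ i.i.d. terms. Jensen's inequality and $e^{-x}\le1-x/2$ on $[0,1]$ give $\mathbb Ee^{-tU}\le e^{-tI/2}$. Thus $I\le2U+2y/t$ with probability at least $1-e^{-y}$.

Since $\phi_h\ge0$, we have $U\le Cn^{-2}\sum_{i\ne j}\phi_h(X_i,X_j)$. Take $y=C\log n/\lambda$ and apply a union bound over descriptions. ∎

## A.4 Proof of Theorems 1 and 6

Theorem 1 is the case $\pi=1$. Apply Lemma 11 to $\xi=Y-F$, with $\rho=\pi$ and $\theta_i=1$. For $C_0$ large, it gives (2), and also $|\langle Y-F,H\rangle|\le C\lambda$ for all $h\in\mathcal C$.

Fix $g\in\mathcal G$. By Lemma 5 and the final selection step,
$$\Delta(\widehat g)\le17\omega(a_g)+C\lambda.\tag{5}$$
Take $\phi=|2\eta-1|$ and $g_0=g^*$, so that $\Delta(h)=2n^{-2}\sum_{i\ne j}\phi_h(X_i,X_j)$. Since $\log n/(\lambda n)\le\lambda\le\omega(a_g)$, Lemma 12 gives $\Lambda(\widehat g)\le C\omega(a_g)$. The total failure probability is at most $C/n$.

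Next, $\mathbb E\Delta(g)\le2\Lambda(g)$. For a fixed kernel $Q=\sum_ru_r\otimes v_r$, Cauchy–Schwarz bounds the expected nuclear norm of its sample matrix by $\sum_r\|u_r\|_{L^2(\mu)}\|v_r\|_{L^2(\mu)}$. Hence $\mathbb E\widehat\kappa_g\le\kappa_g(\lambda)$. As $\lambda\le\kappa_g(\lambda)$,
$$\mathbb Ea_g\le12\big(\Lambda(g)+\kappa_g(\lambda)\big).$$
Jensen's inequality now proves (1). The failure event contributes at most $C/n\le C\lambda$, which is absorbed. The running time follows from Proposition 8. ∎

## A.5 Proof of Theorem 7

Write $\theta_i=\theta(X_i)$ and $S=\sum_i\widehat\theta_i$. Given $X_i$, the degree of $i$ is binomial with parameters $n-1$ and $\rho(\theta_i-1)$. Since $n\rho\ge C_0^2\log n$, Bernstein's inequality gives
$$\theta_i/2\le\widehat\theta_i\le2\theta_i\quad\text{for all }i$$
with probability at least $1-1/n$. Since $\mathbb E\theta_i=2$, we have $\sum_i\theta_i\le40n$ with probability at least $0.95$. On these events, $n\le S\le80n$.

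Define $F$ as $Y$, with $\eta(X_i,X_j)$ in place of $e_{ij}$. By (3), the function $\phi=|\eta-\rho|/\rho$ is at most $L\,\theta\otimes\theta$, so $F\in\mathcal B$ on these events.

Apply Lemma 11, conditioning only on features and seeds, to $\xi_{ij}=(e_{ij}-\eta(X_i,X_j))/(L\rho)$. We have
$$\sqrt{p_ip_j}\,(Y-F)_{ij}=\frac{\xi_{ij}}{4S(\widehat\theta_i\widehat\theta_j)^{1/2}},\qquad\langle Y-F,H\rangle=\frac1{4S^2}\sum_{i,j}\xi_{ij}H_{ij}.$$
Passing from $\theta$ to $\widehat\theta$ is a diagonal rescaling that at most doubles the spectral norm. So on the intersection of these events, (2) holds and $|\langle Y-F,H\rangle|\le C\lambda$ on $\mathcal C$. Lemma 5 then yields (5) with $g=g^\circ$.

We have $\Delta(g^\circ)=0$. Lemma 2, applied to the measure $\sum_ip_i\delta_{X_i}$, gives $\widehat\kappa_{g^\circ}\le C\psi_k(\lambda)$. Therefore
$$\frac1{2LS^2}\sum_{i\ne j}\big(\phi\,\mathbb I\{\widehat g\ne g^\circ\}\big)(X_i,X_j)=\Delta(\widehat g)\le C\omega(\psi_k(\lambda)).$$

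Finally, $\Lambda^\circ(h)=(1-\rho)^{-1}\int\phi\,\mathbb I\{h\ne g^\circ\}\,d\mu^{\otimes2}$, and (3) gives $\int(\phi-T)_+\,d\mu^{\otimes2}\le L^{3+\gamma}T^{-\gamma}$. Applying Lemma 12 to $\min(\phi,T)$ yields
$$\Lambda^\circ(\widehat g)\le C\Big(\omega(\psi_k(\lambda))+T\sqrt{\log n/n}+T^{-\gamma}\Big).$$
Choose $T=(n/\log n)^{1/(2+2\gamma)}$. The total failure probability is at most $0.05+C/n\le0.1$. ∎

## A.6 Proof of Proposition 8

Store $W$ as its list of updates. An entry can then be evaluated by replaying $O(\lambda^{-2})$ updates. On the events used above, $p_i\ge1/(80n)$ in every setting.

At each step, draw $B=\lceil Cn\log n/\lambda^2\rceil$ fresh pairs $(i_b,j_b)$ from $p\otimes p$, and form
$$\widehat W=\frac1B\sum_{b=1}^B\frac{W_{i_bj_b}}{p_{i_b}p_{j_b}}E_{i_bj_b},$$
where the $E_{ij}$ are the matrix units. This estimate is unbiased. After weighting by $\sqrt{p_ip_j}$, each term of the sum has norm at most $80n$, and its two second-moment matrices have norm at most $n$. Matrix Bernstein gives $\|\widehat W-W\|_{\rm op}\le\lambda$ with probability at least $1-n^{-4}$.

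With the same probability, $O(\log n)$ power iterations from a Gaussian start give unit vectors such that
$$\langle\widehat W-Y,u\otimes v\rangle\ge\tfrac12\|\widehat W-Y\|_{\rm op}.$$
Enter case (a) if the left side is at least $3\lambda$. This ensures (P1) and the spectral bound in (P3).

By Hoeffding's inequality, $O(\log n/\lambda^2)$ fresh pairs estimate $\|W\|_1$ and each $\langle W,H\rangle$ within $\lambda$, again with failure probability at most $n^{-4}$ per step. Enter case (b) if the estimate of $\|W\|_1$ exceeds $\ell+2\lambda$. This ensures (P2) and the rest of (P3). The pairs in case (c) are drawn by rejection from $p\otimes p$, with at most $2/\lambda$ proposals each in expectation.

There are $O(\lambda^{-3})=O(n^{3/2})$ steps, so all estimates are valid with probability $1-O(1/n)$. Multiplication by $Y$ costs $O(N+n)$, because $Y$ is sparse up to a rank-one and a diagonal term. Each step therefore has expected cost $\widetilde O(n\lambda^{-4}+N)$.

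In the final selection, the sparse part of $\langle Y,H\rangle$ is computed exactly. In Theorem 7, the remaining part is $-\sum_{i\ne j}H_{ij}/(4LS^2)$, which uniform sampling estimates within $\lambda$. This changes only the constant in (5). ∎

## A.7 Proof of Theorem 9

**The classes.** A feature is either an index $u$, or an index $v$ together with a finite list $(a_{uv})_u$ of vectors in $\mathbb F_2^d$. Missing list entries are read as zero. A rule of $\mathcal G_d$ has parameters $(z,c_1,c_2)\in\mathbb F_2^{d+2}$. It equals $c_1$ on two features of the first kind, $c_2$ on two of the second kind, and $z\cdot a_{uv}$ on a mixed pair.

Gaussian elimination finds a consistent rule. Since $2^{d+2}e^{-(d+3)}\le1/2$, a union bound shows that this learner has modulus $(d+3)u$.

**The distributions.** Suppose that the excluded algorithm exists. Set $n=d^t$ for a fixed integer $t>2A/\varepsilon$, and let $d\to\infty$. Its expected excess risk is then at most $An^{-\beta-\varepsilon/2}$. In case 1, we may assume that $\sigma$ is rational, by increasing it slightly and decreasing $\varepsilon$.

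Choose a bipartite *host graph* $\Gamma$ on $U\cup V$ and parameters $\alpha,r$ as follows, where $l=\lceil\log n\rceil$.

| Case | Host | Size of $U$ | Size of $V$ | $\alpha$ | $r$ |
|---|---|---|---|---|---|
| 1 | complete | $\lceil\alpha n\rceil$ | $2n$ | $n^{-\sigma/2}/2$ | $l^2$ |
| 2, $k=1$ | complete | $1$ | $2n$ | $1/2$ | $nl$ |
| 2, $k\ge2$ | norm graph | $q^k$ | $q^k$ | $1/2$ | $l^2$ |
| 3 | complete | $2n$ | $2n$ | $1/2$ | $l^2$ |

Here $q$ is a prime with $2n\le q^k\le C_kn$. The norm graph joins $u,v\in\mathbb F_{q^k}$ when $u+v$ has norm one over $\mathbb F_q$. It is regular with density at least $1/q$, and any $k$ vertices on one side have at most $k!$ common neighbors (Kollár et al., 1996).

Attach a vector $a_{uv}$ to each host edge, and set $a_{uv}=0$ elsewhere. Let $\mu$ spread mass $\alpha$ uniformly over $U$, and mass $1-\alpha$ uniformly over $V$ with its lists. Put $\zeta=1/(\sqrt r\log n)$. For the rule $g$ with parameters $(z,c_1,c_2)$, define
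$$\eta=(1+\zeta G)/2\ \text{ on host edges},\qquad\eta=g\ \text{ elsewhere}.$$
Then $g^*=g$. We check the required property for all values of $z$ and the $a_{uv}$, taking $c_1=c_2=0$ in cases 1 and 2.

*Case 1.* The kernel $g$ has rank at most $2|U|\le4\alpha n$ and squared $L^2$ norm at most $2\alpha$. Thus $\|G\|_*\le1+6\alpha\sqrt n$. Choosing $Q=G$ or $Q=-1$ gives
$$\kappa_g(\lambda)\le\lambda+6\alpha\min(1,\lambda\sqrt n)\le\lambda+6\alpha(\lambda\sqrt n)^\sigma\le4\lambda^\sigma.$$

*Case 2.* For $k=1$, there are at most three distinct neighborhoods. For $k\ge2$, the graph of $g$ is a subgraph of the host. On any $m$ points, it has at most $km^{k-1}$ neighborhood traces of size below $k$, and at most $k!\binom mk\le m^k$ other traces.

*Case 3.* A hereditary family of unbounded VC dimension contains all bipartite graphs, all co-bipartite graphs, or all split graphs (Bousquet et al., 2015). Choose $c_1,c_2$ to make each side a clique or an independent set accordingly.

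Let $\delta$ be the density of the host. A rule that differs from $g^*$ on a fraction $f$ of the host edges has excess risk at least $\zeta\alpha\delta f$. In every case, $\zeta\alpha\delta\ge n^{-\beta}/(C\log^2n)$. The assumed algorithm therefore achieves $f\to0$ in probability.

**Simulating repeated labels.** A host edge may occur several times in the training graph, but LPN supplies only one noisy label for it. We resolve this with a rejection kernel, in the spirit of Brennan et al. (2018).

For $c\in\{0,1\}$, let $P_c$ be the law of $r$ independent bits, each equal to $c$ with probability $(1+\zeta)/2$. The signed measures $M_c=(3P_c-P_{1-c})/2$ have total mass one and satisfy
$$\tfrac34M_c+\tfrac14M_{1-c}=P_c.\tag{6}$$

Let $\Sigma$ be the number of bits equal to $1-c$ minus the number equal to $c$. For large $n$, we have $\log\frac{1+\zeta}{1-\zeta}\le3\zeta$, so $M_c$ can be negative only where $\Sigma>1/(3\zeta)$. Under $P_{1-c}$, the mean of $\Sigma$ is $r\zeta\le1/(12\zeta)$. By Hoeffding's inequality, the negative part of $M_c$ has mass at most $e^{-\log^2n/32}$.

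To sample the normalized positive part of $M_c$, draw $y\sim P_c$ and accept it with probability $\big(1-P_{1-c}(y)/(3P_c(y))\big)_+$. Each trial succeeds with probability at least $2/3$. By (6), applying this sampler to an LPN label $b$ produces a draw from $P_{z\cdot a}$, up to total variation $Ce^{-\log^2n/32}$.

**The distinguisher.** Take one challenge sample $(a_{uv},b_{uv})$ for each host edge. Build $\mu$ and draw $n$ nodes from it. Apart from the single point of $U$ when $k=1$, each of the $O(n)$ support points has mass at most $1/n$. With probability $1-o(1)$, none of these is drawn more than $l$ times, so no host edge occurs more than $r$ times.

Label the occurrences of each host edge with the bits generated from $b_{uv}$. All other labels are known constants. Run the assumed algorithm, and compare its output with $b_{uv}$ on the host edges whose endpoint in $V$ was not drawn. Since $|V|\ge2n$ and all nodes of $V$ have the same degree, these are at least half of the host edges. Their labels have not been used.

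If the challenge is uniform, these labels are independent fair bits, and the agreement rate tends to $1/2$. If it consists of LPN samples, then conditionally on $z$ and the $a_{uv}$, the simulated graph is within $o(1)$ in total variation of a graph drawn from $(\mu,\eta)$. The output then equals $z\cdot a_{uv}$ on all but a vanishing fraction of the tested edges. Their noise bits are independent of the output, so the agreement rate tends to $3/4$.

Thresholding at $5/8$ distinguishes the two cases with advantage $1-o(1)$ in time polynomial in $d$. This contradicts LPN. ∎
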